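\documentclass[final,1p,times]{elsarticle}

\usepackage{latexsym,bm}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\norm}[1]{\Vert#1\Vert}

\begin{document}

\begin{frontmatter}

\title{An Elementary Convergence Proof for Least-Squares Progressive
Iterative Approximation with Singular Iterative Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Least-Squares Progressive Iterative Approximation (LSPIA) fits a spline to
data by moving each control point by a weighted average of fitting errors.
In [Lin, Cao and Zhang, 2017], the Jordan canonical form was used to prove
that, for nonnegative basis functions that sum to one and are each nonzero at
some data parameter, LSPIA converges even when the fitting system is singular.
In this paper, we derive that theorem from two facts: the squared length is
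convex, and an injective linear map of a finite-dimensional space into itself
is surjective. The proof needs no eigenvalues, no matrix decomposition, no
compactness, and no prior knowledge that a least-squares solution exists.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Least-squares spline fitting leads to a normal equation $A^TAX=A^TQ$, and the
matrix $A^TA$ is singular when the data do not determine all of the control
points. LSPIA~\cite{deng2014,lin2013} solves this equation iteratively. Lin,
Cao and Zhang~\cite{lin2017} proved that it converges in the singular case too,
provided that the basis functions are nonnegative, sum to one, and are each
nonzero at some data parameter. In this paper, we prove their theorem, under
the same assumptions, in two steps. First, the displacements of the control
points tend to zero, by convexity. Second, the displacements are the terms of a
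matrix geometric series, and such a series telescopes as soon as its terms tend
to zero. The rank of $A$ plays no part in either step.

Our motivation is that the earlier proofs known to us rest on more than the
theorem needs. In Ref.~\cite{lin2017}, the Jordan blocks of the zero eigenvalue
are determined by means of principal minors. A much shorter route is to
symmetrize the iteration with the square roots of the weights, apply the
spectral theorem or the singular value decomposition, bound the eigenvalues
from both sides, and treat the zero and nonzero ones separately; see
Ref.~\cite{sluis1990} and, for equal weights, Refs.~\cite{hamza2019,huang2019}.
The other standard route is by descent. One fixes a least-squares solution,
shows that the distance to it does not increase, extracts a convergent
subsequence, identifies its limit, and returns to the whole sequence
(cf.~\cite{censor2002,jiang2003}). The proof below keeps a single inequality,
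in place of the eigenvalue bounds, and replaces all the rest by a dimension
count. It does not even use the completeness of the real numbers
(Remark~\ref{rem:rational}).

Progressive iterative approximation was developed in
Refs.~\cite{lin2004,lin2005}, and its least-squares version was identified with
gradient descent in Ref.~\cite{rios2022}. The same iteration is older outside
geometric design. With equal weights it is Landweber's
method~\cite{landweber1951}, and with the weights used here it is a case of the
tomographic algorithm SART~\cite{andersen1984}, whose convergence was proved in
Refs.~\cite{censor2002,jiang2003,yan2010}. A general theory for singular
semidefinite systems is due to Keller~\cite{keller1965}. The inequality in our
Lemma~\ref{lem:steps} is the usual descent estimate, used for SART by Jiang and
Wang~\cite{jiang2003}. Our Lemma~\ref{lem:series} is the textbook argument for
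the Neumann series, carried out on a subspace, and should be regarded as
folklore. A closely related result is that of Bauschke, Lukens and
Moursi~\cite[Lemma~3.2 and Theorem~3.3]{bauschke2016}, who also telescope an
affine iteration and pass from vanishing steps to convergence. They work in
Hilbert space, assume that the map is nonexpansive and has a fixed point, and
invoke a convergence theorem for linear nonexpansive maps. Our contribution is
the observation that the two elementary lemmas alone prove the whole theorem.

The paper has three more sections. Section~\ref{sec:format} recalls the
iteration and contains the proofs, including those of the limit formulas of
Ref.~\cite{lin2017}. Section~\ref{sec:example} follows the argument on a small
singular system, and Section~\ref{sec:conclusion} sums up.

\section{The iterative format and its convergence analysis}
\label{sec:format}

Data points $\bm{Q}_0,\dots,\bm{Q}_m\in\mathbb{R}^3$, with parameters
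$\bm{t}_0,\dots,\bm{t}_m$, are to be fitted by a curve, patch or solid
\begin{equation*}
  \bm{P}(\bm{t})=\sum_{i=0}^n \bm{P}_i B_i(\bm{t}).
\end{equation*}
Write $a_{ji}=B_i(\bm{t}_j)$. As in Ref.~\cite{lin2017}, we assume that, for
all $i$ and $j$,
\begin{equation}\label{eq:assumption}
  a_{ji}\ge 0,\qquad \sum_{i=0}^n a_{ji}=1,\qquad
  d_i:=\sum_{j=0}^m a_{ji}>0 .
\end{equation}
Starting from arbitrary control points $\bm{P}^{(0)}_i$, LSPIA computes the
\emph{difference vectors for data points} (DVD) $\bm{\delta}^{(k)}_j$, averages
them into the \emph{difference vectors for control points} (DVC)
$\bm{\Delta}^{(k)}_i$, and moves the control points:
\begin{equation}\label{eq:lspia}
  \bm{\delta}^{(k)}_j=\bm{Q}_j-\sum_i a_{ji}\bm{P}^{(k)}_i,\qquad
  \bm{\Delta}^{(k)}_i=\frac{1}{d_i}\sum_j a_{ji}\bm{\delta}^{(k)}_j,\qquad
  \bm{P}^{(k+1)}_i=\bm{P}^{(k)}_i+\bm{\Delta}^{(k)}_i .
\end{equation}
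The fitting error is $E_k=\sum_j\norm{\bm{\delta}^{(k)}_j}^2$, where
$\norm{\cdot}^2$ denotes the sum of the squares of the entries of a vector or
matrix.

Let $Q$, $P^{(k)}$ and $\Delta^{(k)}$ be the matrices with rows $\bm{Q}_j$,
$\bm{P}^{(k)}_i$ and $\bm{\Delta}^{(k)}_i$. With $A=(a_{ji})$ and
$\Lambda=\mathrm{diag}(1/d_0,\dots,1/d_n)$, the iterative format reads
\begin{equation}\label{eq:format}
  P^{(k+1)}=P^{(k)}+\Delta^{(k)},\qquad
  \Delta^{(k)}=\Lambda A^T(Q-AP^{(k)}).
\end{equation}
Put $M=I-\Lambda A^TA$. Then Eq.~\eqref{eq:format} gives
$\Delta^{(k+1)}=M\Delta^{(k)}$, so that
\begin{equation}\label{eq:series}
  \Delta^{(k)}=M^k\Delta^{(0)},\qquad
  P^{(k)}=P^{(0)}+\sum_{l=0}^{k-1}M^l\Delta^{(0)}.
\end{equation}

\begin{rem}
The first two conditions in~\eqref{eq:assumption} hold for B-spline curves,
patches and solids, and for T-splines whose blending functions sum to one. The
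third makes Eq.~\eqref{eq:lspia} meaningful. If a hole in the data causes
$d_i=0$, then the $i^{th}$ column of $A$ is zero, and one may keep $\bm{P}_i$
fixed and delete that column.
\end{rem}

The two steps of the proof are the following lemmas.

\begin{lem}\label{lem:steps}
Under the assumptions~\eqref{eq:assumption}, $\Delta^{(k)}\to0$.
\end{lem}

\textbf{Proof:}
By Eq.~\eqref{eq:lspia}, each new DVD is a convex combination,
$\bm{\delta}^{(k+1)}_j=\sum_i a_{ji}(\bm{\delta}^{(k)}_j-\bm{\Delta}^{(k)}_i)$.
Since the squared length is convex,
\begin{equation}\label{eq:descent}
  E_{k+1}\le\sum_{i,j}a_{ji}\norm{\bm{\delta}^{(k)}_j-\bm{\Delta}^{(k)}_i}^2
  =E_k-\sum_i d_i\norm{\bm{\Delta}^{(k)}_i}^2 .
\end{equation}
For the equality, expand the square and use
$\sum_j a_{ji}\bm{\delta}^{(k)}_j=d_i\bm{\Delta}^{(k)}_i$ in the cross term.
Adding over $k$, the partial sums of
$\sum_k\sum_i d_i\norm{\bm{\Delta}^{(k)}_i}^2$ are at most $E_0$, so its terms
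tend to zero. $\Box$

\begin{lem}\label{lem:series}
Let $M$ be any real square matrix, and let $X$ be a matrix with $M^kX\to0$.
Then $\sum_{l\ge0}M^lX$ converges, and its sum has the form $(I-M)Z$.
\end{lem}

\textbf{Proof:}
The matrices $Y$ of the same size as $X$ with $M^kY\to0$ form a
finite-dimensional space $S$, which $I-M$ maps into itself. This map is
injective, because $Y=MY$ with $Y\in S$ gives $Y=M^kY\to0$. Hence it is
surjective. So $X=Y-MY$ for some $Y\in S=(I-M)S$, and
\begin{equation*}
  \sum_{l=0}^{k-1}M^lX=Y-M^kY\longrightarrow Y. \qquad\Box
\end{equation*}

The main theorem of Ref.~\cite{lin2017} is now immediate.

\begin{thm}\label{thm:main}
Under the assumptions~\eqref{eq:assumption}, the iterative
format~\eqref{eq:format} converges for all $Q$ and $P^{(0)}$, whether or not
$A^TA$ is singular. Its limit satisfies
\begin{equation}\label{eq:limit}
  A^TAP^{(\infty)}=A^TQ,\qquad
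  P^{(\infty)}-P^{(0)}=\Lambda A^TAZ\quad\text{for some } Z .
\end{equation}
\end{thm}

\textbf{Proof:}
By Lemma~\ref{lem:steps}, $M^k\Delta^{(0)}=\Delta^{(k)}\to0$. By
Lemma~\ref{lem:series}, the sum in Eq.~\eqref{eq:series} therefore converges to
a matrix $(I-M)Z=\Lambda A^TAZ$. Letting $k\to\infty$ in
$\Lambda^{-1}\Delta^{(k)}=A^T(Q-AP^{(k)})$ gives the normal equation. $\Box$

\begin{rem}\label{rem:rational}
For rational $A$, $Q$ and $P^{(0)}$, the whole proof takes place in
$\mathbb{Q}$. In Lemma~\ref{lem:steps}, at most $E_0/\varepsilon$ terms can
exceed $\varepsilon$, and in Lemma~\ref{lem:series} the limit is obtained by
solving a linear equation. The spectral theorem, the Jordan form, the
Bolzano--Weierstrass theorem and the Cauchy criterion all fail over
$\mathbb{Q}$, so none of them is used implicitly.
\end{rem}

\begin{rem}\label{rem:limit}
Eq.~\eqref{eq:limit} determines the limit. The range and the kernel of
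$\Lambda A^TA$ are orthogonal, hence complementary, for the inner product
$\langle X,Y\rangle=\mathrm{tr}(X^T\Lambda^{-1}Y)$, because
$\langle\Lambda A^TAZ,N\rangle=\mathrm{tr}(Z^TA^TAN)=0$ when $A^TAN=0$. If $X$
is any solution of $A^TAX=A^TQ$, then
\begin{equation*}
  X-P^{(0)}=(P^{(\infty)}-P^{(0)})+(X-P^{(\infty)})
\end{equation*}
has its first term in that range and its second term in that kernel. By
Pythagoras' theorem, $P^{(\infty)}$ is the unique solution nearest to $P^{(0)}$
for this inner product. Moreover, $P^{(\infty)}=\Pi X+(I-\Pi)P^{(0)}$, where
$\Pi$ projects onto the range along the kernel. For $X=(A^TA)^+A^TQ$, with
${}^+$ the Moore--Penrose pseudo-inverse, this is the limit formula of
Ref.~\cite{lin2017}, where $\Pi$ is expressed through a Jordan basis.
\end{rem}

Ref.~\cite{lin2017} also treats equal weights, $\Lambda=\alpha I$, under the
condition $\rho(\alpha A^TA)\le1$ on the spectral radius. The same argument
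covers this case, in the wider range known for Landweber's method (see
also~\cite{hamza2019}). The hypothesis on $\rho$ is used only through the
standard bound $\norm{AX}^2\le\rho(A^TA)\norm{X}^2$.

\begin{thm}\label{thm:equal}
Let $A$ be any real matrix, $\alpha>0$, and $\rho(\alpha A^TA)<2$. Then the
iterative format~\eqref{eq:format} with $\Lambda=\alpha I$ converges to
\begin{equation*}
  P^{(\infty)}=(A^TA)^+A^TQ+\bigl(I-(A^TA)^+(A^TA)\bigr)P^{(0)} .
\end{equation*}
For $P^{(0)}=0$, this is the solution of $A^TAX=A^TQ$ of least Euclidean norm.
\end{thm}

\textbf{Proof:}
Let $G=A^TA$. Expanding $E_{k+1}=\norm{(Q-AP^{(k)})-A\Delta^{(k)}}^2$ gives
\begin{equation*}
  E_{k+1}=E_k-\frac{2}{\alpha}\norm{\Delta^{(k)}}^2+\norm{A\Delta^{(k)}}^2
  \le E_k-\Bigl(\frac{2}{\alpha}-\rho(G)\Bigr)\norm{\Delta^{(k)}}^2 .
\end{equation*}
Hence $\Delta^{(k)}\to0$, and the proof of Theorem~\ref{thm:main} yields
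convergence and Eq.~\eqref{eq:limit}. Since $G$ and $G^+G$ are symmetric,
transposing $G(G^+G)=G$ gives $G^+GG=G$. As
$P^{(\infty)}-P^{(0)}=\alpha GZ$, it follows that
\begin{equation*}
  P^{(\infty)}-P^{(0)}=G^+G(P^{(\infty)}-P^{(0)})=G^+A^TQ-G^+GP^{(0)} .
\end{equation*}
The last assertion is Remark~\ref{rem:limit} with $\Lambda=\alpha I$. $\Box$

\section{Example}
\label{sec:example}

We illustrate both lemmas with an example that can be checked by hand. Take the
four piecewise linear B-splines with nodes $0,1,2,3$, the parameters
$0,\frac12,1,\frac94$, one coordinate of data $Q=(0,6,6,5)^T$, and $P^{(0)}=0$.
Then $(d_0,\dots,d_3)=(\frac32,\frac32,\frac34,\frac14)$,
\begin{equation*}
  A=\begin{bmatrix}
      1&0&0&0\\ 1/2&1/2&0&0\\ 0&1&0&0\\ 0&0&3/4&1/4
    \end{bmatrix},\qquad
  M=\begin{bmatrix}
      1/6&-1/6&0&0\\ -1/6&1/6&0&0\\ 0&0&1/4&-1/4\\ 0&0&-3/4&3/4
    \end{bmatrix},
\end{equation*}
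and $A^TA$ has rank $3$. The first step is $\Delta^{(0)}=(2,6,5,5)^T$, and
inequality~\eqref{eq:descent} for $k=0$ reads $8\le97-85$. The matrix $I-M$ is
singular, but it is invertible on the space
$S=\{(y_0,y_1,y_2,y_3)^T: y_2=y_3\}$ of Lemma~\ref{lem:series}. The solution of
$Y-MY=\Delta^{(0)}$ in $S$ is $Y=(1,7,5,5)^T$, and
\begin{equation*}
  P^{(k)}=Y-M^kY=(1+3^{1-k},\;7-3^{1-k},\;5,\;5)^T,\qquad k\ge1 .
\end{equation*}
The least-squares solutions are $(1,7,5+s,5-3s)^T$, $s\in\mathbb{R}$, all with
fitting error $6$. LSPIA selects $s=0$, which minimizes the weighted norm of
Remark~\ref{rem:limit}. With equal weights $0<\alpha<\frac43$, it selects
$s=1$, which minimizes the Euclidean norm.

\section{Conclusions}
\label{sec:conclusion}

We have given an elementary proof that LSPIA converges to a least-squares
solution under the assumptions~\eqref{eq:assumption}. Convexity makes the DVCs
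tend to zero, and a dimension count makes their sum telescope. The singular and
nonsingular cases are covered together, and the same argument identifies the
limit, which for equal weights $\alpha>0$ with $\rho(\alpha A^TA)<2$ is given
by the Moore--Penrose formula.

\end{document}
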